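# On exceptional sets in Ekeland's variational principle for Pareto minima of set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove minimal-element theorems and Ekeland principles for Pareto minimizers in which lower semicontinuity from above may fail on any set containing no Cantor set. At the points of this set we require only the domination property of the values and a weak form of semicontinuity. Level-closed mappings have the latter property if the distance is lower semicontinuous and an arbitrarily small loss in the perturbation constant is accepted. For closed pointed cones of dimension at least two in Banach spaces, no other exceptional set is admissible. We also consider quasibounded, level-closed, closed-valued mappings from a complete metric space containing a Cantor set into a Banach space ordered by a closed pointed cone. The principle, with the same loss, holds for all of them if and only if the cone is fully regular.

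*Keywords:* Ekeland's variational principle; Minimal elements; Lower semicontinuity from above; Level-closed mappings; Cantor sets; Fully regular cones

## 1. Introduction

Ekeland's variational principle [4] (EVP) produces a strict minimizer of a small perturbation of a lower semicontinuous function bounded from below on a complete metric space. For Pareto minimizers of a set-valued mapping $F:X\to 2^Y$, it is usually derived from a minimal-element theorem for the graph of $F$, as in Göpfert et al. [5]. Khanh and Quy [9, Theorem 3.1] proved such a theorem for weak $\tau$-functions. Their main assumption is lower semicontinuity from above: whenever $\{(x_n,y_n)\}$ decreases in the graph and $x_n\to x$, the sequence has a lower bound $(x,y)$ in the graph.

Later work allowed set-valued perturbations, weaker boundedness conditions and more general distances; see Tammer and Zălinescu [15], Liu and Ng [11] and Qiu [13, 14]. Abstract principles behind these results were given by Qiu [14, Theorem 2.1], Bao and Théra [2, Theorem 4.5] and Hamel and Zălinescu [7, Theorems 3.4 and 3.7]. They still require lower bounds for all decreasing sequences, or at least for all those whose lower sectors shrink in a suitable sense. Closedness of the level sets of $F$ does not provide such bounds. The results for level-closed mappings known to us therefore assume more, such as the limiting monotonicity condition of Bao and Mordukhovich [1] or a closedness property of $F(x)+K$, where $K$ is the ordering cone [6, 13].

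Here we determine where lower bounds can be dispensed with. We show that they may be missing at all points of a set $E\subseteq X$ containing no Cantor set, provided that at these points the values have the domination property and each term of the sequence is dominated separately. Theorem 3.1 of [9] is the case $E=\emptyset$. If $F$ is level-closed, closed-valued and quasibounded, and $K$ is a closed fully regular cone in a Banach space, then lower bounds may be missing at every point, and no domination property is needed. For level-closed mappings we use a lower semicontinuous distance and lose an arbitrarily small amount in the perturbation constant, which is unavoidable. For closed pointed cones of dimension at least two in Banach spaces, the condition on $E$ is necessary. So is full regularity, as soon as $X$ contains a Cantor set.

The remainder of this section fixes the terminology. Section 2 introduces the semicontinuity properties. The minimal-element theorems and the versions of the EVP are proved in Section 3. Section 4 shows that they are sharp and derives two characterizations.

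Throughout, $(X,d)$ is a metric space, $Y$ is a real Hausdorff topological vector space, $K\subseteq Y$ is a convex cone with $0\in K$, and $k_0\in K\setminus(-\mathrm{cl}K)$. We write $y\le y'$ if $y'-y\in K$, and $K^+$ is the positive polar of $K$. A *Cantor set* is a homeomorphic copy of $\{0,1\}^{\mathbb N}$. Countable sets contain no Cantor set, and neither do Bernstein subsets of the line, which have full outer measure.

Let $D\subseteq Y$. A point $y\in D$ is *minimal* if $y'\in D$ and $y'\le y$ imply $y\le y'$, and *strictly minimal* if they imply $y'=y$. The set $D$ has the (*strict*) *domination property* if each of its points lies above a (strictly) minimal one. It is an *antichain* if all its points are strictly minimal. It is *bounded from below* if $D\subseteq y+K$ for some $y$, and *quasibounded* if $D\subseteq M+K$ for a bounded set $M$. The last two terms are applied to $F$ when $F(X)$ has the property.

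**Definition 1.1.** A *generalized distance* is a function $p:X\times X\to\mathbb R_+$ such that

($\tau1$) $p(x,x'')\le p(x,x')+p(x',x'')$ for all $x,x',x''\in X$;

($\tau3'$) every sequence with $\lim_n\sup_{m>n}p(x_n,x_m)=0$ is a Cauchy sequence.

Weak $\tau$-functions have these properties [9, Lemma 1.1], and so do the finite r-distances of [14]. We fix a generalized distance $p$. The following condition is assumed only where stated:

($\tau2$) $p(x,\cdot)$ is lower semicontinuous for each $x\in X$.

Now let $Y$ be a Banach space and $K$ be closed. Following Krasnosel'skii [10], $K$ is called

- *normal* if there is $L$ such that $0\le y\le y'$ implies $\|y\|\le L\|y'\|$;
- *regular* if every decreasing sequence that is bounded from below converges;
- *fully regular* if every norm-bounded decreasing sequence converges.

The usual cones of $\ell_q$ and $L_q$, $1\le q<\infty$, are fully regular. That of $c_0$ is regular but not fully regular. The next fact is classical.

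**Lemma 1.1.** *If a closed convex cone $K$ in a Banach space is not normal, then it is not fully regular, and some order interval $[0,b]$ is unbounded.*

**Proof.** Choose $0\le c_j\le b_j$ with $\|c_j\|=1$ and $\|b_j\|\le2^{-j}$. The sequence $0,\ c_1,\ b_1,\ b_1+c_2,\ b_1+b_2,\dots$ is increasing and bounded, but not Cauchy. For $b=\sum_j jb_j$, the interval $[0,b]$ contains every $jc_j$. □

## 2. Weak Lower Semicontinuity from Above

For $A\subseteq X\times Y$ put $A(x)=\{y:(x,y)\in A\}$, and let $P_X,P_Y$ be the projections. We write $a_n=(x_n,y_n)$.

**Definition 2.1.** A transitive relation $\preceq$ on $A$ is *admissible* if

(a1) $(x',y')\preceq(x,y)$ implies $y'\le y$;

(a2) $(x,y)\preceq a$, $y'\in A(x)$ and $y'\le y$ imply $(x,y')\preceq a$.

The *sector* of $a\in A$ is $S(a)=\{a'\in A:a'\preceq a\}$. A sequence is *decreasing* if $a_{n+1}\preceq a_n$ for all $n$. A sector is *complete* if, for each decreasing sequence in it, $\{x_n\}$ converges whenever it is Cauchy.

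Reflexivity is not assumed. For $\alpha>0$ we use two admissible relations:
$$(x',y')\preceq_\alpha(x,y)\iff y'+\alpha p(x,x')k_0\le y,$$
$$a'\prec_\alpha a\iff a'\preceq_\beta a\ \text{ for some }\beta>\alpha .$$
The relation $\preceq_1$ is the relation $\le_{k_0}$ of [9]. The relations with set-valued perturbations in [15] are admissible too.

**Definition 2.2.** Let $\preceq$ be admissible and $x\in X$.

(i) $A$ is *$\preceq$-lower semicontinuous from above* ($\preceq$-lsca) at $x$ if, for every decreasing sequence with $x_n\to x$, there is $y\in A(x)$ such that $(x,y)\preceq a_n$ for all $n$.

(ii) $A$ is *weakly $\preceq$-lsca* at $x$ if $x\in P_XS(a_n)$ for every such sequence and every $n$.

Thus in (ii) the point $y$ may depend on $n$. For $\preceq_1$, property (i) is the $(k_0,K)$-lower semicontinuity from above of [9]. Property (ii) follows from (i). It also holds if all sets $P_XS(a)$ are closed, which is the $(k_0,K)$-lower semicontinuity of [9].

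**Definition 2.3.** A mapping $F:X\to2^Y$ is *level-closed* if the level set $\{x:F(x)\cap(e-K)\ne\emptyset\}$ is closed for each $e\in Y$. It is *$K$-lsca* at $x$ if, whenever $x_n\to x$, $y_n\in F(x_n)$ and $y_{n+1}\le y_n$ for all $n$, some $y\in F(x)$ satisfies $y\le y_n$ for all $n$. It is *weakly $K$-lsca* at $x$ if the same holds with $y$ depending on $n$.

A level-closed mapping is weakly $K$-lsca everywhere, since the level set of $y_n$ contains $x_m$ for all $m\ge n$.

**Proposition 2.1.** *Assume ($\tau2$). Let $\{a_n\}$ be $\prec_\alpha$-decreasing and $x_n\to x$. For each $n$ there is $m$ such that $y\le y_m$ implies $(x,y)\prec_\alpha a_n$. Consequently, if $F$ is (weakly) $K$-lsca at $x$, then $\mathrm{gr}F$ is (weakly) $\prec_\alpha$-lsca at $x$.*

**Proof.** Put $q=p(x_n,x)$. If $q=0$, take $m=n$. Let $q>0$. By ($\tau2$) there is $j>n$ with $r:=p(x_n,x_j)>0$. For some $\beta>\alpha$ we have $y_j+\beta rk_0\le y_n$. For $m>j$ we also have $y_m+\alpha p(x_j,x_m)k_0\le y_j$. Adding these inequalities and using ($\tau1$) gives
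$$y_m+\big(\alpha p(x_n,x_m)+(\beta-\alpha)r\big)k_0\le y_n .$$
By ($\tau2$), for large $m$ the coefficient of $k_0$ exceeds $\alpha q$. It then equals $\beta'q$ with $\beta'>\alpha$, as required. □

The boundedness condition in the next proposition is of a known type; compare [11, 13].

**Proposition 2.2.** *Let $\preceq$ be $\preceq_\alpha$ or $\prec_\alpha$, and let $S(a_0)$ be complete. Assume that*
$$P_YS(a_0)\cap(y_0-\varepsilon k_0-K)=\emptyset\quad\text{for some }\varepsilon>0.\tag{2.1}$$
*Then $\{x_n\}$ converges for every decreasing sequence in $S(a_0)$. Condition (2.1) holds if $P_YS(a_0)$ is quasibounded, or if some $z^*\in K^+$ with $z^*(k_0)=1$ is bounded from below on it.*

**Proof.** Summation gives $y_m+\alpha\sum_{j=0}^{m-1}p(x_j,x_{j+1})k_0\le y_0$. By (2.1), all these sums are less than $\varepsilon/\alpha$. Hence $\sup_{m>n}p(x_n,x_m)\to0$, and ($\tau3'$) and completeness apply.

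If $P_YS(a_0)\subseteq M+K$ with $M$ bounded and (2.1) fails, then $y_0-nk_0\in M+K$ for all $n$. Dividing by $n$ gives $-k_0\in\mathrm{cl}K$, which is excluded. The assertion about $z^*$ is immediate. □

Even in the plane, a level-closed mapping with antichain values can fail to be lsca on an arbitrary set.

**Example 2.1.** Let $X=[0,1]$, $p=d$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $k_0=(1,1)$ and $E\subseteq X$. Put
$$g(x,t)=\big(t+\tfrac12|t-x|,\ -t+\tfrac12|t-x|\big).$$
Let $F(x)=\{g(x,t):t\in[-1,2]\}$ for $x\notin E$. For $x\in E$, use the same formula with $t=x$ omitted. The values are antichains, since the first coordinate of $g$ increases strictly with $t$ and the second decreases strictly.

The inequality $g(x,t)\le(r_2,-r_1)$ says that $[t-\frac12|t-x|,\,t+\frac12|t-x|]\subseteq[r_1,r_2]$. If $r_1\ge r_2$, the level set has at most one point. If $r_1<r_2$, a solution $t=x$ can be replaced by a nearby $t\ne x$. The level set is then the same as for $E=\emptyset$, and is closed by compactness. So $F$ is level-closed. Compactness also shows that $F$ is $K$-lsca at each $x\notin E$.

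Let $x\in E$, and let $x_n\ne x$ tend monotonically to $x$. The sequence $(x_n,g(x_n,x))$ is $\preceq_{1/2}$-decreasing and the diameters of its sectors tend to zero. It has no lower bound in $\mathrm{gr}F$, since $g(x',t)\le(x,-x)$ forces $t=x'=x$. Moreover, $F(x)+K$ contains $(x,-x)+rk_0$ for all $r>0$ but not for $r=0$.

The second example explains why we need $\prec_\alpha$.

**Example 2.2.** Let $X=\{0\}\cup\{1/n:n\ge1\}$ and $p=d$. Let $Y=\ell_2$, with basis $e_0,e_1,\dots$ and the usual cone, and let $k_0=e_0$. Put
$$F(1/n)=\{e_0/n\},\qquad F(0)=D:=\{e_0/j-e_j:j\ge1\}.$$
Every nonempty level set contains $0$, so $F$ is level-closed. Its values are closed antichains and its range is bounded. The $\preceq_1$-sector of $(1,e_0)$ consists exactly of the points $(1/n,e_0/n)$, and each of them has the next one in its sector. Hence this sector contains no minimal element.

## 3. Minimal Elements and Ekeland's Variational Principle

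Let $\preceq$ be an admissible relation on $A$, and let $\psi$ map $Y$ into a metric space $(Z,\rho)$. On $A$ we use the pseudometric
$$\Delta\big((x,y),(x',y')\big)=\max\{d(x,x'),\rho(\psi(y),\psi(y'))\}.$$
Let $\omega(a)$ be the $\Delta$-diameter of $S(a)$. A decreasing sequence is *tight* if $\omega(a_n)\to0$.

Given $a_0\in A$, the *exceptional set* $E_\psi$ consists of the points $\lim x_n$, where $\{a_n\}$ is a tight sequence in $S(a_0)$ with no lower bound in $A$. If $A$ is $\preceq$-lsca at $x$, then $x\notin E_\psi$.

**Theorem 3.1** (Minimal elements). *Let $\preceq$ be admissible and $S(a_0)\ne\emptyset$. Assume that*

*(H1) for every decreasing sequence in $S(a_0)$, $\{x_n\}$ converges and $\{\psi(y_n)\}$ is Cauchy;*

*(H2) at each $x\in E_\psi$, the set $A$ is weakly $\preceq$-lsca and $A(x)$ has the domination property;*

*(H3) $E_\psi$ contains no Cantor set.*

*Then there is $(\bar x,\bar y)\in S(a_0)$ such that every $(x,y)\in S(\bar x,\bar y)$ satisfies $x=\bar x$ and $\psi(y)=\psi(\bar y)$.*

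**Proof.** Call a point with the asserted property a solution, and suppose that there is none. Put $B=S(a_0)$. Then $\emptyset\ne S(b)\subseteq B$ for each $b\in B$. Write $Q(b)=\mathrm{cl}\,P_XS(b)$. We shall construct a Cantor set in $E_\psi$.

*Step 1: for $b\in B$ and $\eta>0$ there is $c\in S(b)$ with $\omega(c)<\eta$.* Otherwise, for each $c\in S(b)$ there is $c'\in S(c)$ with $\Delta(c,c')>\eta/3$. Iteration gives a decreasing sequence that violates (H1).

In particular, each point of $B$ is the first term of a tight sequence.

*Step 2: if $\{a_n\}$ is a tight sequence in $B$ and $x=\lim x_n$, then $\bigcap_nQ(a_n)=\{x\}$ and $x\in E_\psi$.* The closed set $Q(a_n)$ contains $x_m$ for $m>n$, and its diameter is at most $\omega(a_n)$. This gives the first assertion. A lower bound $\bar a$ of the sequence would satisfy $\{\bar a\}\cup S(\bar a)\subseteq S(a_n)$ for all $n$, and so would be a solution. Hence there is no lower bound, and $x\in E_\psi$.

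*Step 3: for $b\in B$ and $x\in X$ there is $c\in S(b)$ with $x\notin Q(c)$.* Suppose that $x\in Q(c)$ for all $c\in S(b)$. Take any $c\in S(b)$ and a tight sequence starting at $c$. By Step 2, its first coordinates converge to $x$, and $x\in E_\psi$. Therefore (H2) gives
$$x\in P_XS(c)\quad\text{for all }c\in S(b).\tag{3.1}$$
In particular, $S(b)$ contains a point $(x,y)$. By the domination property and (a2), it contains a point $\bar b=(x,\bar y)$ with $\bar y$ minimal in $A(x)$.

Let $c=(u,v)\in S(\bar b)$. Then $c\in S(b)$, so by (3.1) there is $(x,y')\preceq c$. By (a1), $y'\le v\le\bar y$. Minimality gives $\bar y\le y'$, and then (a2) gives $\bar b\preceq c$. Thus the sequence $\bar b,c,\bar b,c,\dots$ is decreasing, and (H1) forces $\Delta(\bar b,c)=0$. So $\bar b$ is a solution, a contradiction.

*Step 4: for $b\in B$ and $\eta>0$ there are $b',b''\in S(b)$ with $Q(b')\cap Q(b'')=\emptyset$ and $\omega(b'),\omega(b'')<\eta$.* Take a tight sequence $\{a_n\}$ in $S(b)$ and let $x=\lim x_n$. By Step 3 there is $c\in S(b)$ with $x\notin Q(c)$. The sets $Q(a_n)$ contain $x$ and their diameters tend to zero, so $Q(a_n)\cap Q(c)=\emptyset$ for some $n$. Step 1 now provides $b'\in S(a_n)$ and $b''\in S(c)$ as required.

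*Step 5.* Using Step 4 repeatedly, choose $b_s\in B$ for all finite binary words $s$ so that
$$b_{s0},b_{s1}\in S(b_s),\qquad Q(b_{s0})\cap Q(b_{s1})=\emptyset,\qquad\omega(b_{s0}),\omega(b_{s1})<2^{-|s|}.$$
For $\sigma\in\{0,1\}^{\mathbb N}$ the sequence $\{b_{\sigma|n}\}$ is tight. By Step 2, $\bigcap_nQ(b_{\sigma|n})=\{x_\sigma\}$ with $x_\sigma\in E_\psi$. The map $\sigma\mapsto x_\sigma$ is injective by the disjointness condition and continuous by the diameter condition. Its image is a Cantor set in $E_\psi$, contrary to (H3). □

**Remark 3.1.** Step 1 is the classical argument of Dancs et al. [3]. The restriction to sequences with shrinking sectors appears in [2, 7, 14], and Step 5 is the standard Cantor scheme [8, Section 6]. The new part is Steps 3 and 4, which make sectors split when lower bounds are missing.

Admissibility is used only at points of $E_\psi$. When $E_\psi=\emptyset$, the proof therefore works for any transitive relation. After completing $X$, this case contains [7, Theorem 3.7].

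**Theorem 3.2** (Minimal elements for $\le_{k_0}$). *Consider the relation $\preceq_1$ on $A$. Assume that $S(a_0)$ is nonempty and complete, and that $z^*\in K^+$, with $z^*(k_0)=1$, is bounded from below on $P_YS(a_0)$. Let $E\subseteq X$ contain no Cantor set. Assume that $A$ is $\preceq_1$-lsca on $X\setminus E$ and weakly $\preceq_1$-lsca on $E$, and that $A(x)$ has the domination property for $x\in E$.*

*Then there is $(\bar x,\bar y)\in S(a_0)$ such that $(x,y)\in S(\bar x,\bar y)$ implies $x=\bar x$ and $z^*(y)=z^*(\bar y)$. If $z^*$ is positive on $K\setminus\{0\}$, it also implies $y=\bar y$.*

**Proof.** Take $\psi=z^*$. Along a decreasing sequence in $S(a_0)$, the numbers $z^*(y_n)$ decrease and are bounded from below. Together with Proposition 2.2 this gives (H1). Since $E_\psi\subseteq E$, Theorem 3.1 applies. The last assertion follows from $\bar y-y\in K$ and $z^*(\bar y-y)=0$. □

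The case $E=\emptyset$ is Theorem 3.1 of [9]. Taking the identity for $\psi$ gives a result in which $A$ need not be lsca at any point.

**Theorem 3.3** (Strict minimal elements). *Let $Y$ be metrizable and $K$ be closed. Let $\preceq$ be $\preceq_\alpha$, or let it be $\prec_\alpha$ and assume ($\tau2$). Suppose that $S(a_0)\neq\emptyset$, that every decreasing sequence in $S(a_0)$ converges in $X\times Y$, and that $A$ is weakly $\preceq$-lsca on $X$. Let $E$ contain no Cantor set. Assume that $\mathrm{cl}A(x)\subseteq A(x)+K$ for $x\notin E$, and that $A(x)$ has the domination property for $x\in E$.*

*Then there is $\bar a\in S(a_0)$ with $S(\bar a)\subseteq\{\bar a\}$.*

**Proof.** Let $\psi$ be the identity of $Y$, with a compatible metric $\rho$. By Theorem 3.1 it suffices to show that $E_\psi\subseteq E$.

Let $\{a_n\}$ be a tight sequence in $S(a_0)$ with $x_n\to x\notin E$ and $y_n\to y$. Weak semicontinuity gives points $(x,v_n)\in S(a_n)$. Since $a_{n+1}\in S(a_n)$, we have $\rho(v_n,y_{n+1})\le\omega(a_n)$, so $v_n\to y$. Hence $y\in\mathrm{cl}A(x)$, and some $\bar y\in A(x)$ satisfies $\bar y\le y$.

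For $m\ge n$ we have $v_m+\alpha p(x_n,x)k_0\le y_n$. Letting $m\to\infty$ yields $(x,\bar y)\preceq_\alpha a_n$ for all $n$. In particular $\bar y\le y_m$ for all $m$, so in the case of $\prec_\alpha$ Proposition 2.1 gives $(x,\bar y)\prec_\alpha a_n$ for all $n$. In both cases the sequence has a lower bound. □

**Theorem 3.4** (The EVP with an exceptional set). *Let $X$ be complete, $F:X\to2^Y$, $(x_0,y_0)\in\mathrm{gr}F$, $p(x_0,x_0)=0$ and $\alpha>0$. Assume that $F(X)\cap(y_0-\varepsilon k_0-K)=\emptyset$ for some $\varepsilon>0$, which is the case if $F$ is quasibounded. Let $E\subseteq X$ contain no Cantor set, and let $F(x)$ have the domination property for $x\in E$. Consider the following properties of $(\bar x,\bar y)\in\mathrm{gr}F$:*

*(i) $\bar y+\alpha p(x_0,\bar x)k_0\le y_0$ and $p(x_0,\bar x)<\varepsilon/\alpha$;*

*(ii$_\beta$) $y+\beta p(\bar x,x)k_0\not\le\bar y$ for all $(x,y)\in\mathrm{gr}F$ with $x\ne\bar x$.*

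*(a) If $\mathrm{gr}F$ is $\preceq_\alpha$-lsca on $X\setminus E$ and weakly $\preceq_\alpha$-lsca on $E$, then some point satisfies (i) and (ii$_\alpha$).*

*(b) Assume ($\tau2$). If $F$ is $K$-lsca on $X\setminus E$ and weakly $K$-lsca on $E$, then some point satisfies (i), and (ii$_\beta$) for all $\beta>\alpha$.*

*If all values of $F$ have the strict domination property, then in both cases "$x\ne\bar x$" can be replaced by "$(x,y)\ne(\bar x,\bar y)$".*

**Proof.** Apply Theorem 3.1 to $A=\mathrm{gr}F$ with $\psi$ constant, using $\preceq_\alpha$ in (a) and $\prec_\alpha$ in (b). The sector of $(x_0,y_0)$ contains this point, and Proposition 2.2 gives (H1). Conditions (H2) and (H3) follow from the assumptions, by way of Proposition 2.1 in case (b). This yields the first inequality in (i) and the stated forms of (ii$_\beta$). If $\alpha p(x_0,\bar x)\ge\varepsilon$, then $\bar y\le y_0-\varepsilon k_0$, which is excluded.

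For the last assertion, replace $\bar y$ by a strictly minimal point of $F(\bar x)$ below it. Properties (i) and (ii$_\beta$) persist. If now $y\in F(\bar x)$ and $y+\beta p(\bar x,\bar x)k_0\le\bar y$, then $y\le\bar y$, so $y=\bar y$. □

In Example 2.1, take for $E$ the rationals of $[0,1]$ or a Bernstein set. Then Theorem 3.4(b) applies, although decreasing sequences without lower bounds converge to every point of a dense set. Example 2.2 shows that $\beta=\alpha$ cannot be allowed in (b).

Neither assumption at the exceptional points can be dropped, even when $E$ is a singleton.

**Example 3.1.** Let $X=[0,1]$, $p=d$, $Y=\mathbb R$, $K=\mathbb R_+$, $k_0=1$, $E=\{0\}$, and $F(x)=\{x\}$ for $x>0$. If $F(0)=\{1\}$, only weak semicontinuity at $0$ fails. If $F(0)=(0,1]$, then $F$ is level-closed and only the domination property fails. In both cases no point satisfies (ii$_\beta$) with $\beta<1$.

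**Theorem 3.5** (The EVP for closed-valued mappings). *Let $X$ be complete, $Y$ be a Banach space, $K$ be closed and $F:X\to2^Y$ be closed-valued. Assume either that $K$ is fully regular and $F$ is quasibounded, or that $K$ is regular and $F$ is bounded from below. Let $(x_0,y_0)\in\mathrm{gr}F$, $p(x_0,x_0)=0$ and $\alpha>0$.*

*If ($\tau2$) holds and $F$ is level-closed, then there is $(\bar x,\bar y)\in\mathrm{gr}F$ such that $\bar y+\alpha p(x_0,\bar x)k_0\le y_0$ and, for every $\beta>\alpha$,*
$$y+\beta p(\bar x,x)k_0\not\le\bar y\quad\text{for all }(x,y)\in\mathrm{gr}F\setminus\{(\bar x,\bar y)\}.$$
*If instead $\mathrm{gr}F$ is weakly $\preceq_\alpha$-lsca on $X$, the same holds with $\beta=\alpha$.*

**Proof.** Use $\prec_\alpha$ in the first case and $\preceq_\alpha$ in the second. In the first case $\mathrm{gr}F$ is weakly $\prec_\alpha$-lsca by Proposition 2.1.

Let $\{a_n\}$ be a decreasing sequence in the sector of $(x_0,y_0)$. By Proposition 2.2, $\{x_n\}$ converges. If $K$ is regular and $F$ is bounded from below, then $\{y_n\}$ converges by definition. Under the other assumption, $w_n\le y_n\le y_0$ for a bounded sequence $\{w_n\}$. Since $K$ is normal by Lemma 1.1, the inequalities $0\le y_n-w_n\le y_0-w_n$ show that $\{y_n\}$ is bounded, and hence convergent. Now apply Theorem 3.3 with $E=\emptyset$. □

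**Example 3.2.** Let $X=[0,1]$ and $p=d$, and take $Y,K,k_0,D$ from Example 2.2. Put $h(x)=2^{1-n}$ if $x$ is an odd multiple of $2^{-n}$ with $n\ge1$, and $h(x)=1$ otherwise. Let $F(x)=D\cup\{h(x)e_0\}$. The values are closed, the range is bounded, and each level set is $\emptyset$ or $X$. So Theorem 3.5 applies.

Given $x$, let $x_n$ be the midpoints of nested dyadic intervals of length $2^{1-n}$ containing $x$. The sequence $(x_n,2^{1-n}e_0)$ is $\preceq_2$-decreasing and has no lower bound in $\mathrm{gr}F$. Thus $F$ is $K$-lsca at no point. No set $F(x)+K$ is closed either, since it contains $re_0$ for all $r>0$ but not $0$.

**Remark 3.2.** Theorem 3.7 of the manuscript [9] asserts the EVP, without loss in the constant, for quasibounded level-closed mappings whose values have the strict domination property and closed sets of strictly minimal points. Its proof rests on [9, Proposition 2.1(iv)], where a nested sequence of nonempty closed sets is taken to have a common point. Example 2.2 contradicts both statements as given there, and we have used neither. Theorem 3.5, applied to the mapping of strictly minimal points, gives a valid replacement under the assumptions on $X$, $Y$, $K$ and $p$ made there.

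## 4. Sharpness and Consequences for Level-Closed Mappings

In this section $p=d$, $Y$ is a Banach space, $K$ is closed and pointed, and $k_0\in K\setminus\{0\}$.

**Theorem 4.1.** *Let $K$ contain two linearly independent vectors, and let $C\subseteq X$ be a Cantor set. There is a level-closed mapping $F$ with antichain values and $\emptyset\ne\mathrm{dom}F\subseteq C$ such that*
$$\forall(x,y)\in\mathrm{gr}F\ \ \exists(x',y')\in\mathrm{gr}F:\quad x'\ne x,\quad y'+2d(x,x')k_0\le y.\tag{4.1}$$
*Moreover, $F$ can be chosen*

*(a) bounded from below;*

*(b) closed-valued and quasibounded, if $K$ is not fully regular;*

*(c) closed-valued and bounded from below, if $K$ is not regular.*

**Proof.** We treat three cases together. Case I proves (a). Case II proves (b) and (c) when $K$ is not normal. Case III proves (b) and (c) when $K$ is normal.

*Step 1: a plane in $Y$.* In Case II choose $b\in K$ with $[0,b]$ unbounded (Lemma 1.1). In the other cases put $b=0$. Let $b_1=k_0+b$, choose $b_2\in K$ linearly independent of $b_1$, and put $k=b_1+b_2$. Then $k_0\le k$.

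Since $K$ is closed and pointed, $K^+$ separates the points of $Y$. Hence some $f_1,f_2\in K^+$ are linearly independent on $\mathrm{span}\{b_1,b_2\}$. Both are positive at $k$, and we normalize them by $f_1(k)=f_2(k)=1$. Choose $u$ in this plane with $f_1(u)=1$ and $f_2(u)=-1$. For some $M>0$ we have $\pm u\le Mk$. Put
$$v(t)=tu+t^2k,\qquad\delta_m=10^{-m-2}\quad(m\ge1).$$

*Step 2: a Cantor set of parameters.* Let
$$T=\Big\{\tfrac14\sum_{j\ge1}\sigma_j3^{-j}:\sigma\in\{0,1\}^{\mathbb N}\Big\}\subseteq[0,\tfrac18].$$
For $s,t\in T$ let $\nu(s,t)$ be the first place where their digits differ, with $\nu(s,s)=\infty$. For $s\neq t$,
$$|s-t|\ge\tfrac18\,3^{-\nu(s,t)}\ge12\,\delta_{\nu(s,t)}.\tag{4.2}$$
If $\nu(s,t)\ne\nu(t,t')$, then $\nu(s,t')$ is the smaller of these two numbers.

There is an embedding $\xi:T\to C$ with $d(\xi(s),\xi(t))\le\delta_{\nu(s,t)}/4$ for $s\ne t$. Indeed, take a homeomorphism $H:\{0,1\}^{\mathbb N}\to C$. By uniform continuity there are $j_1<j_2<\cdots$ such that sequences agreeing before place $j_m$ have images at distance at most $\delta_m/4$. Put the $m$-th digit of $t$ in place $j_m$, put zeros in the remaining places, and apply $H$.

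*Step 3: the mapping.* We choose a bounded decreasing sequence $\{w_n\}$ and vectors $r_{m,n}$, $1\le m\le n$, with $-\delta_mk\le r_{m,n}\le\delta_mk$.

In Case I, $w_n=0$ and $r_{m,n}=0$.

In Case II, $w_n=0$ and $r_{m,n}=z_m$, where $z_m\in[0,\delta_mk]$ and $\|z_m\|\ge m$. This is possible because $[0,k]$ is unbounded.

In Case III, $r_{m,n}=-\delta_nk$. Let $L$ be a normality constant. Start from a bounded decreasing sequence that does not converge, and for (c) take it bounded from below. It is not Cauchy, so by normality it has a subsequence whose mutual distances are bounded away from zero. The functionals $f_1,f_2$ converge along it. After multiplying by a positive constant and passing to a further subsequence, we obtain $\{w_n\}$ such that, for $n<n'$ and $i=1,2$,
$$\|w_n-w_{n'}\|>L(2M+2)\|k\|,\qquad 0\le f_i(w_n-w_{n'})\le\delta_n/2.\tag{4.3}$$

In all cases put $y(t,m,n)=v(t)+2\delta_mk+w_n+r_{m,n}$ and
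$$F(\xi(s))=\{y(t,m,n):\ t\in T\setminus\{s\},\ m=\nu(s,t),\ n\ge m\},$$
with $F(x)=\emptyset$ for $x\notin\xi(T)$. We have
$$v(t)+\delta_mk+w_n\le y(t,m,n)\le v(t)+3\delta_mk+w_n.\tag{4.4}$$
Since $v(t)\ge-Mk$, the boundedness assertions follow.

Also $v(t')-v(t)\le(M+1)|t'-t|k$, and $3\delta_{m'}\le\frac3{10}\delta_m$ for $m'>m$. Therefore (4.4) gives
$$y(t',m',n')+\tfrac12\delta_mk\le y(t,m,n)\tag{4.5}$$
whenever $m'>m$, $n'\ge\max\{m',n\}$ and $(M+1)|t'-t|\le\delta_m/5$.

*Step 4: property (4.1).* Let $y(t,m,n)\in F(\xi(s))$. Choose $s'\in T\setminus\{t\}$ with $m':=\nu(s',t)>m$. Then $\nu(s,s')=m$, so $0<d(\xi(s),\xi(s'))\le\delta_m/4$. By (4.5), the point $y'=y(t,m',\max\{m',n\})\in F(\xi(s'))$ satisfies (4.1).

*Step 5: $F$ is level-closed.* Let $e\in Y$ and $s_j\to s$ in $T$. Suppose that $y(t_j,m_j,n_j)\le e$, where $m_j=\nu(s_j,t_j)$. We must find a point of $F(\xi(s))$ below $e$. Put $l_j=\nu(s,t_j)$.

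If $l_j=m_j$ for some $j$, then $y(t_j,m_j,n_j)$ is such a point.

If $l_j>m_j$ for some $j$, choose $t'\in T\setminus\{s\}$ so close to $t_j$ that $\nu(s,t')>m_j$ and $(M+1)|t'-t_j|\le\delta_{m_j}/5$. By (4.5), $y(t',\nu(s,t'),n')\le e$ for large $n'$.

It remains to consider the case $l_j<m_j$ for all $j$. Then $l_j=\nu(s,s_j)\to\infty$, so $t_j\to s$ and $t_j\ne s$. Passing to a subsequence, we may assume that $\{t_j\}$ is strictly monotone. For $1<j<i$, write $t_j=\theta t_1+(1-\theta)t_i$ with $0<\theta<1$, and put $N=\max\{n_1,n_i,l_j\}$. By (4.4), both $v(t_1)+w_N$ and $v(t_i)+w_N$ are below $e$. So is their convex combination
$$\theta v(t_1)+(1-\theta)v(t_i)+w_N=v(t_j)+|t_1-t_j|\,|t_j-t_i|\,k+w_N.$$
As $i\to\infty$, the coefficient of $k$ tends to $|t_1-t_j|\,|t_j-s|$, which by (4.2) is at least $|t_1-t_j|\,3^{-l_j}/8$. This exceeds $3\delta_{l_j}$ for large $j$, because $3^l\delta_l\to0$ and $|t_1-t_j|\to|t_1-s|>0$. Fix such a $j$ and then a large $i$. Now (4.4) gives $y(t_j,l_j,N)\le e$, and this point belongs to $F(\xi(s))$.

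*Step 6: the values are antichains.* Fix $s$. For $t\in T\setminus\{s\}$ put $g(t)=v(t)+2\delta_{\nu(s,t)}k+z_{\nu(s,t)}$, where $z_m=0$ in Cases I and III.

The functions $f_1(g(t))-t$ and $f_2(g(t))+t$ are $\frac12$-Lipschitz. Indeed, each is the sum of $t^2$, which is $\frac14$-Lipschitz, and a term that depends only on $m=\nu(s,t)$ and lies in $[0,3\delta_m]$. If $\nu(s,t)\ne\nu(s,t')$, the smaller of these numbers is $\nu(t,t')$. By (4.2), that term then changes by at most $3\delta_{\nu(t,t')}\le|t-t'|/4$.

Consequently, for any $t,t'$ there is $f\in\{f_1,f_2\}$ with
$$f(g(t)-g(t'))\ge\tfrac12|t-t'|.\tag{4.6}$$
In Cases I and II the value is $g(T\setminus\{s\})$, which is an antichain by (4.6).

In Case III, suppose that $g(t)+w_n-\delta_nk\le g(t')+w_{n'}-\delta_{n'}k$. Then (4.6) yields
$$\tfrac12|t-t'|\le f(w_{n'}-w_n)+\delta_n-\delta_{n'}.$$
If $n>n'$, the right-hand side is at most $(\frac12+\frac1{10}-1)\delta_{n'}<0$, which is impossible. If $n<n'$, then $|t-t'|\le2\delta_n$, and
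$$0\le w_n-w_{n'}\le g(t')-g(t)+\delta_nk\le(M+\tfrac12)|t-t'|k+\delta_nk\le(2M+2)k.$$
By normality this contradicts (4.3). Hence $n=n'$, and then $t=t'$.

*Step 7: in Cases II and III the values are closed.* Let a sequence $y(t_j,m_j,n_j)\in F(\xi(s))$ converge. In Case II, the index $n_j$ plays no role, and $\{m_j\}$ is bounded because $\|z_m\|\ge m$. In Case III, the vectors $y(t_j,m_j,n_j)-w_{n_j}$ lie in a bounded part of a plane, so $\{w_{n_j}\}$ is relatively compact. By (4.3), $\{n_j\}$ is bounded, and hence so is $\{m_j\}$.

In both cases a subsequence lies in one of the sets $\{y(t,m,n):\nu(s,t)=m\}$ with $m,n$ fixed. This set is a compact subset of $F(\xi(s))$, so it contains the limit. □

Say that $F$ has the *Ekeland property* if, for all $(x_0,y_0)\in\mathrm{gr}F$ and $0<\alpha<\beta$, there is $(\bar x,\bar y)\in\mathrm{gr}F$ satisfying $\bar y+\alpha d(x_0,\bar x)k_0\le y_0$ and (ii$_\beta$). By (4.1), the mappings of Theorem 4.1 do not have this property.

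**Corollary 4.1.** *Let $X$ be complete, let $K$ contain two linearly independent vectors, and let $E\subseteq X$. The following are equivalent:*

*(i) $E$ contains no Cantor set;*

*(ii) every quasibounded level-closed mapping that is $K$-lsca on $X\setminus E$, and whose values have the domination property, has the Ekeland property.*

**Proof.** Theorem 3.4(b) shows that (i) implies (ii). If $E$ contains a Cantor set $C$, take $F$ from Theorem 4.1(a). No sequence in $\mathrm{dom}F$ converges to a point outside $C$, so $F$ is $K$-lsca on $X\setminus E$. Thus (ii) fails. □

With $E=X$ and such a cone, this says that level-closedness, quasiboundedness and the domination property guarantee the Ekeland property exactly on those complete spaces that contain no Cantor set.

**Corollary 4.2.** *Let $X$ be complete and contain a Cantor set. The following are equivalent:*

*(i) $K$ is fully regular;*

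*(ii) every quasibounded, level-closed, closed-valued mapping $F:X\to2^Y$ has the Ekeland property;*

*(iii) every such mapping with antichain values has the Ekeland property.*

*The equivalence remains true with "regular" in place of "fully regular" and "bounded from below" in place of "quasibounded".*

**Proof.** Theorem 3.5 shows that (i) implies (ii), and (ii) clearly implies (iii). A ray is both regular and fully regular, so a cone violating (i) contains two linearly independent vectors. Parts (b) and (c) of Theorem 4.1 then show that (iii) fails. □

## References

[1] T.Q. Bao, B.S. Mordukhovich, Relative Pareto minimizers for multiobjective problems: existence and optimality conditions, Math. Program. 122 (2010) 301-347.

[2] T.Q. Bao, M.A. Théra, On extended versions of Dancs-Hegedüs-Medvegyev's fixed point theorem, arXiv:1508.01925.

[3] S. Dancs, M. Hegedüs, P. Medvegyev, A general ordering and fixed-point principle in complete metric space, Acta Sci. Math. (Szeged) 46 (1983) 381-388.

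[4] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324-353.

[5] A. Göpfert, Chr. Tammer, C. Zălinescu, On the vectorial Ekeland's variational principle and minimal points in product spaces, Nonlinear Anal. 39 (2000) 909-922.

[6] T.X.D. Ha, Some variants of the Ekeland variational principle for a set-valued map, J. Optim. Theory Appl. 124 (2005) 187-206.

[7] A.H. Hamel, C. Zălinescu, Minimal element theorems revisited, arXiv:1805.12193.

[8] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[9] P.Q. Khanh, D.N. Quy, On generalized Ekeland's variational principle for approximate Pareto minima of set-valued mappings, manuscript. (Statement numbers refer to this manuscript; see also [12].)

[10] M.A. Krasnosel'skii, Positive Solutions of Operator Equations, Noordhoff, Groningen, 1964.

[11] C.G. Liu, K.F. Ng, Ekeland's variational principle for set-valued functions, SIAM J. Optim. 21 (2011) 41-56.

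[12] P.Q. Khanh, D.N. Quy, On Ekeland's variational principle for Pareto minima of set-valued mappings, J. Optim. Theory Appl. 153 (2012) 280-297.

[13] J.H. Qiu, A pre-order principle and set-valued Ekeland variational principle, J. Math. Anal. Appl. 419 (2014) 904-937.

[14] J.H. Qiu, A revised pre-order principle and set-valued Ekeland variational principle, arXiv:1405.1522.

[15] Chr. Tammer, C. Zălinescu, Vector variational principles for set-valued functions, Optimization 60 (2011) 839-857.
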